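# Lower Bounds on the Cost of Block Algorithms for the Nonsymmetric Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure-preserving doubling algorithm (SDA) for the M-matrix Riccati equation updates four matrices and uses ten products or solves per step. One of the four tends to the solution of the dual equation, which is often not wanted. We ask how much can be saved by block algorithms, which are built from linear combinations, products and solves that are conformable for all block sizes $m,n$. We prove that a block iteration with data-independent scalars that converges with order $p>1$ on a family of bidiagonal M-matrices must update four matrices and perform eight operations per step. Both numbers are attained. We also prove that a block algorithm that computes no new $n\times m$ matrix needs $\Omega(k^2/\log k)$ operations, in the worst case, to reach accuracy $2^{-2^k}$ on a class where SDA needs $10k+O(1)$. For the bidiagonal equations of order $r$, with $2\le\log_2 r\le k/(8\log_2k)$ and data-independent scalars, the optimal cost of such algorithms is $\Theta(k\log r)$.

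**Keywords:** nonsymmetric algebraic Riccati equation, doubling algorithm, dual equation, lower bound.

**AMS(MOS) Subject Classifications:** 15A24, 65F45, 65Y20, 68Q17.

## 1 Introduction

This paper concerns the least work needed to approximate the minimal nonnegative solution $X$ of the nonsymmetric algebraic Riccati equation (NARE)

$$XCX-XD-AX+B=0. \tag{1.1}$$

The coefficients $A,B,C,D$ have sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$, and

$$\mathcal K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$$

is a nonsingular M-matrix. Such equations come from transport theory [2] and from Markov chains [3].

Guo, Lin and Xu [1] extended the doubling algorithms of control theory [5] to (1.1). After a Cayley transformation, their SDA iterates

$$\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k.
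\end{aligned}\tag{1.2}$$

They proved that $H_k\to X$ quadratically, and that $G_k$ tends to the minimal nonnegative solution $Y$ of the dual equation $YBY-YA-DY+C=0$. In their tests SDA was much faster than Newton's method [4]. Later work treats singular $\mathcal K$ [6, 7], better initializations [8, 9] and other standard forms [11]. For low-rank $B$ and $C$, the recursions are decoupled in [10], using kernels whose order doubles at each step.

These results leave open how much of (1.2) is necessary. In particular, must one carry $G_k$ when only $X$ is wanted? We study this for *block programs*, defined in Section 2. They include SDA, the variants in [8, 9], the matrix sign iteration [12], and Newton's method with Smith or ADI inner iterations [13, 14]. We obtain three results.

1. A block iteration with data-independent scalars that converges with some order $p>1$ on all our bidiagonal test equations uses all eight possible shapes of product or solve in each step. It also updates a matrix of each of the four possible sizes (Theorem 3.2). The sign iteration attains both bounds.
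2. For accuracy $2^{-2^k}$, we bound from below the number of operations of each shape (Theorem 3.1). In particular, a program with $O(k)$ operations must compute $\Omega(k)$ matrices of the size of $Y$. A program that computes none needs $\Omega(k^2/\log k)$ operations, while $O(k^2)$ suffice. These worst-case lower bounds also hold for data-dependent scalars (Remark 3.1).
3. For programs that compute no such matrix and have data-independent scalars, the optimal cost on the test equations of order $r$ is $\Theta(k\log r)$, provided $2\le \log r\le k/(8\log k)$ (Corollary 3.1 and Example 4.3).

To our knowledge, no such bounds were known for (1.1). The closest classical result is the degree bound on the order of a rational iteration [15]. Degree counting and the numerical rank of Cauchy kernels (see [20]) account for the four shapes already needed when $C=0$, and we claim no new idea there. The main work concerns the other four shapes. It uses ranks across a cut, an idea from Nisan's work on noncommutative computation [16]. Later lower bounds in that area, such as [17, 18], concern the exact evaluation of specially chosen polynomials. Here solves are allowed and the output is only approximate. The nested construction in Lemma 3.2 was suggested by the relation between Newton's method and the Strahler number of trees [19].

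Throughout, $\log$ is to base 2, $\|\cdot\|$ is the matrix 1-norm, matrix inequalities are entrywise, and arithmetic is exact.

Section 2 introduces the model, the test equations and some basic results. Section 3 proves the lower bounds. Section 4 gives examples that show how close the bounds are to optimal.

## 2 Block programs and some basic results

We treat $m$ and $n$ as distinct symbols, even when their values agree. A matrix of size $a\times b$, with $a,b\in\{m,n\}$, has *type* $(a,b)$.

A *block program* starts from $A,B,C,D,I_m,I_n$ and performs $T$ operations. A matrix is *available at time* $\tau$ if it is a real linear combination of initial matrices and results of the first $\tau$ operations, all of one type. An operation takes available matrices $f,g$ of types $(a,b),(b,c)$ and forms

$$fg,\qquad f^{-1}g\ \ (\text{if }a=b),\qquad\text{or}\qquad fg^{-1}\ \ (\text{if }b=c).$$

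Its *shape* is $abc$, and $s_{abc}$ is the number of operations of this shape. The output $\Phi$ is a matrix of type $(m,n)$ available at time $T$. Linear combinations are free, and their coefficients are arbitrary constants. The program is *defined* on an equation if all its inverses exist. It is *dual-free* if $s_{nnm}=s_{nmm}=0$, so that it computes no new matrix of type $(n,m)$.

**Remark 2.1.** Transposes, Schur decompositions, low-rank factors and entrywise operations are outside this model. So are methods that need $m=n$. For example, if $C$ is square and nonsingular, (1.1) reduces to a quadratic matrix equation of order $n$, for which cyclic reduction takes six operations per step (see [21]).

Let $\mathcal C$ be the class of equations with $\mathcal K=I-Q$, $Q\ge0$ and $\|Q\|\le1/4$. On $\mathcal C$, the iteration

$$V\leftarrow \tfrac12\big(B+(I-A)V+V(I-D)+VCV\big), \tag{2.1}$$

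started at $0$, preserves $\|V\|\le1/4$ and increases to $X$. Hence $\|X\|\le1/4$, and likewise $\|Y\|\le1/4$.

Put $\beta=1/8$. For $z\in[7/8,1]^{2r}$, the *chain equation* of order $r$ is the member of $\mathcal C$ given by

$$A=\operatorname{diag}(z_1,z_3,\dots,z_{2r-1}),\quad D=\operatorname{diag}(z_2,z_4,\dots,z_{2r}),\quad B=\beta I,\quad C=\beta\sum_{i=1}^{r-1}e_ie_{i+1}^T .$$

Label the indices of $A$ by the odd *positions* $1,3,\dots,2r-1$ and those of $D$ by the even positions. In this order $\mathcal K$ is upper bidiagonal, with diagonal $z$ and superdiagonal $-\beta$. We index every typed matrix by positions, padding it with zeros to size $2r\times2r$ when convenient.

Fix a cube $\Delta=\Delta_1\times\dots\times\Delta_{2r}\subset[7/8,1]^{2r}$ of side $\delta>0$. Let $\mathfrak A$ be the algebra of upper triangular matrix functions $f$ on $\Delta$ such that $f_{ij}$ depends only on $z_i,\dots,z_j$. It contains every matrix formed by a program defined on $\Delta$, including the inverses. By (2.1), it also contains $X$. We shall estimate

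$$\varepsilon=\sup_{z\in\Delta}|\Phi_{1,2r}-X_{1,2r}|.$$

**Remark 2.2.** The matrix $X^T$ solves the equation with coefficients $(D^T,B^T,C^T,A^T)$. After reversing the indices, this turns a chain equation into the one with $z$ reversed. Transposing a program accordingly exchanges the types $(m,m)$ and $(n,n)$, and exchanges the shapes

$$mmm\leftrightarrow nnn,\quad mmn\leftrightarrow mnn,\quad nnm\leftrightarrow nmm,\quad nmn\leftrightarrow mnm.$$

It therefore suffices to treat one shape from each pair.

**Lemma 2.1.** *Let $r\ge2$, $x=z_1$ and $y=z_{2r}$. Then*

$$(x+y)X_{1,2r}=\frac{q(x,y)}{\prod_{l\ \mathrm{even}}(z_l+x)\prod_{l\ \mathrm{odd}}(z_l+y)},$$

*where the products run over $1<l<2r$. For fixed $z_2,\dots,z_{2r-1}$, the function $q$ is a polynomial of degree less than $r$ in each variable, and $q(x,-x)=\beta^{2r-1}$.*

*Proof.* Let a circle denote restriction to the positions $2,\dots,2r-1$. By triangularity, $X^\circ$ solves the restricted equation. Put $R=D^\circ-C^\circ X^\circ$ and $\Lambda=A^\circ-X^\circ C^\circ$. Let $u$ and $v$ be the first row and last column of $X$, without the corner entry. Equation (1.1) gives

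$$u(R+xI)=\beta e_2^T,\qquad(\Lambda+yI)v=\beta e_{2r-1},\qquad(x+y)X_{1,2r}=uC^\circ v.$$

Thus

$$(x+y)X_{1,2r}=\beta^2e_2^T(R+xI)^{-1}C^\circ(\Lambda+yI)^{-1}e_{2r-1}. \tag{2.2}$$

The matrices $R$ and $\Lambda$ are triangular of order $r-1$, with the diagonals of $D^\circ$ and $A^\circ$. This gives the stated form. Next,

$$\begin{pmatrix}I&0\\X^\circ&I\end{pmatrix}\begin{pmatrix}D^\circ+xI&-C^\circ\\-B^\circ&A^\circ-xI\end{pmatrix}\begin{pmatrix}I&0\\X^\circ&I\end{pmatrix}=\begin{pmatrix}R+xI&-C^\circ\\0&\Lambda-xI\end{pmatrix}.$$

So $(R+xI)^{-1}C^\circ(\Lambda-xI)^{-1}$ is the upper right block of the inverse of the middle factor. In position order that factor is bidiagonal, and the entry $(2,2r-1)$ of its inverse is $\beta^{2r-3}$ divided by the product of its diagonal entries. Now put $y=-x$ in (2.2). ∎

A *cell* is a pair of positions $\{c,c+1\}$ with $c$ even and $c<2r$. The *grid* with $M$ points in $[\alpha,\alpha+\delta]$ is $\{\alpha+h\delta/M:0\le h<M\}$.

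A *segment* $\mathcal I$ is a nonempty run of consecutive cells in which each position $l$ carries a grid $\Omega_l\subset\Delta_l$ with $M_l$ points and a nonzero real weight vector $\nu_l$ on $\Omega_l$. Its *size* is $\sum_{l\in\mathcal I}M_l$. To *sum over* $l$ is to apply $\sum_{z_l\in\Omega_l}\nu_l(z_l)$.

For $f\in\mathfrak A$, let $[f]^{\mathcal I}_{ij}$ be $f_{ij}$ summed over all $l\in\mathcal I$ with $i<l<j$. A remaining variable $z_l$ ranges over $\Omega_l$ if $l\in\mathcal I$, and over $\Delta_l$ otherwise.

The next lemma says that an output annihilated by a small segment cannot be very accurate.

**Lemma 2.2.** *We have*

$$\varepsilon\ge(\delta/60)^{3N} \tag{2.3}$$

*in each of the following cases:*

*(a) $r=1$, and $\Phi_{12}$ is a sum of fewer than $N$ products $u(z_1)v(z_2)$;*

*(b) $r\ge2$, and $[\Phi]^{\mathcal I}_{1,2r}=0$ for a segment $\mathcal I=\{2,\dots,2r-1\}$ of size at most $N$.*

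*Proof.* We use two estimates. First, a polynomial of degree at most $N$ that is bounded by 1 on a grid with $N+1$ points is bounded on the complex unit disk, by Lagrange's formula, by

$$\sum_{h=0}^N\frac{(2(N+1)/\delta)^N}{h!\,(N-h)!}=\frac{(4(N+1)/\delta)^N}{N!}\le(11/\delta)^N. \tag{2.4}$$

Second, let $\nu$ be a weight vector on a grid $\Omega$ with $M$ points, normalized by $\sum|\nu(w)|=1$. Put

$$p_\nu(\zeta)=\sum_{w\in\Omega}\nu(w)\prod_{w'\in\Omega\setminus\{w\}}(w'+\zeta).$$

At a point $w$ with $|\nu(w)|\ge1/M$ we have

$$|p_\nu(-w)|\ge\frac1M\Big(\frac\delta M\Big)^{M-1}\frac{(M-1)!}{2^{M-1}}\ge(\delta/11)^M. \tag{2.5}$$

All weights in this proof are normalized in this way.

(a) Choose $\nu$ on the grid with $N$ points in $\Delta_2$ so that it annihilates all the functions $v$. Since $X_{12}=\beta/(z_1+z_2)$, we get $\beta|p_\nu|\le2^N\varepsilon$ on $\Delta_1$. By (2.4) and (2.5), $\beta(\delta/11)^N\le(22/\delta)^N\varepsilon$. This implies (2.3).

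(b) We may take $N$ to be the size of $\mathcal I$, so that $N\ge2r-2\ge2$. By Lemma 2.1,

$$P(x,y)=(x+y)\,[X]^{\mathcal I}_{1,2r}\prod_{l\ \mathrm{even}}\prod_{w\in\Omega_l}(w+x)\prod_{l\ \mathrm{odd}}\prod_{w\in\Omega_l}(w+y),$$

with $l$ running over $\mathcal I$, is a polynomial of degree at most $N$ in each variable. Moreover,

$$P(x,-x)=\beta^{2r-1}\prod_{l\ \mathrm{even}}p_{\nu_l}(x)\prod_{l\ \mathrm{odd}}p_{\nu_l}(-x).$$

The Mahler measure of $p=a\prod(\zeta-\zeta_i)$ is $\mu(p)=|a|\prod\max(1,|\zeta_i|)$. It is multiplicative, and $\mu(p)\le\max_{|\zeta|\le1}|p(\zeta)|\le2^{\deg p}\mu(p)$. Hence (2.5) gives

$$\max_{|x|\le1}|P(x,-x)|\ge8^{-N-1}(\delta/22)^N.$$

The hypothesis gives $|P|\le2^{N+1}\varepsilon$ on $\Delta_1\times\Delta_{2r}$. Applying (2.4) in both variables, we obtain

$$\varepsilon\ge\tfrac1{16}(\delta^3/42592)^N\ge(\delta/60)^{3N}.\qquad∎$$

Call $f\in\mathfrak A$ *negligible* on $\mathcal I$ if $[f]^{\mathcal I}_{ij}=0$ for all $i,j$. Such a matrix remains negligible when the segment is extended.

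For a *cut* at position $c$, write $f=f^-+f^\times+f^+$. The three parts contain the entries with $i,j\le c$, with $i\le c<j$, and with $i,j>c$, respectively.

**Lemma 2.3.** *Fix a segment and a cut.*

*(a) The negligible matrices form a two-sided ideal of $\mathfrak A$.*

*(b) Let $\mathcal H\subset\mathfrak A$. Let $\omega(f)$ be the least number of terms $u^-h^\times v^+$, with $u,v\in\mathfrak A$ and $h\in\mathcal H$, whose sum differs from $f^\times$ by a negligible matrix. Then, for real $\alpha$,*

$$\omega(\alpha f+g)\le\omega(f)+\omega(g),\qquad\omega(fg)\le\omega(f)+\omega(g),\qquad\omega(f^{-1})\le\omega(f).$$

*Hence one operation at most triples the maximum of $\omega$ over the available matrices.*

*Proof.* (a) In $(ufv)_{ij}=\sum u_{il}f_{ll'}v_{l'j}$, the variables strictly between $l$ and $l'$ occur only in $f_{ll'}$. Sum over them first.

(b) Use $(fg)^\times=f^-g^\times+f^\times g^+$ and $(f^{-1})^\times=-(f^{-1})^-f^\times(f^{-1})^+$. A newly available matrix is a previously available one plus a multiple of the new result. ∎

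## 3 Lower Bounds for Solving NARE

In the three lemmas below, the program has $T$ operations and is defined on the cube $\Delta$.

**Lemma 3.1.** *Let $r=1$. Let $d$ bound the degrees, as rational functions of $z_1$, of the square operands of the operations of shape $mmn$. Then (2.3) holds with*

$$N=1+\min\{2^{s_{mmn}},\,1+Td\}.$$

*One may always take $d=2^{s_{mmm}}$.*

*Proof.* Here $C=0$, so every matrix of type $(n,m)$ vanishes. The matrices of types $(m,m)$ and $(n,n)$ are rational functions of $z_1$ and of $z_2$, respectively. Those of type $(m,m)$ have a common denominator. The largest degree of this denominator and the numerators is initially 1, and it at most doubles at each operation of shape $mmm$. This proves the last assertion.

Let $h_1,h_2,\dots$ be the left factors in the operations of shape $mmn$. By induction, $\Phi_{12}$ is a sum of terms $u(z_1)v(z_2)$ in which $u$ is the product of a subset of the $h_i$. There are at most $2^{s_{mmn}}$ such products. Over a common denominator their numerators have degree at most $Td$, so they span a space of dimension at most $1+Td$. Apply Lemma 2.2(a). ∎

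For the remaining shapes, fix an integer $L\ge1$ and put $t=\lceil T/L\rceil$. We divide the program into $L$ phases. Within one phase a rank can grow by the factor $3^t$. The constructions prevent these factors from multiplying from one phase to the next.

Each construction uses a number of cells that is known in advance, and it can be carried out on any run of that many cells. The weights may depend on where the run lies.

**Lemma 3.2.** *If $s_{nnm}\le s$ and $r=2^{L+1}$, then (2.3) holds with*

$$N=3^tW^{L+1},\qquad W=2^{s+2}(T+1).$$

*Proof.* Put $\rho=2^s$. Let $h_1,h_2,\dots$ be the left factors in the successive operations of shape $nnm$. Each is an available matrix or the inverse of one. For a set $S$ of indices, let $a_S$ be the product of the $h_i$, $i\in S$, in decreasing order of $i$. Every available $g$ of type $(n,m)$ has an expansion

$$g=\sum_Sa_S\,C\,b_S(g) \tag{3.1}$$

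with at most $\rho$ terms, involving only the $h_i$ used so far. The coefficients have type $(m,m)$. They are defined along the program by linearity and by

$$b_\emptyset(C)=I,\qquad b_{S\cup\{i\}}(h_ig)=b_S(g),\qquad b_S(gh)=b_S(g)h,$$

all unspecified coefficients being zero.

Call a segment with a marked cell $\{c,c+1\}$ a *$\tau$-seal* if, for the cut at $c$, the matrix $f^\times$ is negligible for every $f$ available at time $\tau$ whose type is not $(n,m)$. Among the initial matrices only $C$ has a nonzero part $f^\times$, and

$$(u^-C^\times v^+)_{ij}=\beta\,u_{ic}\,v_{c+1,j}. \tag{3.2}$$

Thus any single cell is a $0$-seal. We give it size $N_0=2\cdot3^t\rho$ and arbitrary nonzero weights.

Suppose that $\tau$-seals of size $N_\ell\ge N_0$ can be constructed. Put $\tau'=\min(\tau+t,T)$. We construct a $\tau'$-seal by placing consecutively

$$\mathcal I',\quad\{c,c+1\},\quad\mathcal I'',$$

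where $\mathcal I',\mathcal I''$ are $\tau$-seals with cuts $c',c''$.

*Step 1: ranks at the two old cuts.* Consider either old seal, and use Lemma 2.3 with $\mathcal H=\{C\}$. At time $\tau$ we have $\omega(a_S)=\omega(b_S(g))=0$. By (3.1), all available matrices then have $\omega\le\rho$. One operation at most triples the maximum of $\omega$ over the available matrices, the $a_S$ and the $b_S(g)$. At time $\tau'$ this maximum is therefore at most $3^t\rho$.

For each operation $Zg$ of shape $mnm$ among the first $\tau'$, collect the matrices $U=Za_S$ arising from (3.1). For each operation $gZ$ of shape $nmn$ among them, collect the matrices $V=b_S(g)Z$. Each collection has at most $T\rho$ members. All members have type $(m,n)$ and satisfy $\omega\le2\cdot3^t\rho=N_0$ at both old cuts.

*Step 2: the new weights.* We require, for every collected $U$ and every $i<c$, that

$$\sum_{z_c\in\Omega_c}\nu_c(z_c)\,[U]^{\mathcal I'}_{ic}=0. \tag{3.3}$$

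If $c'<i<c$, then $[U]^{\mathcal I'}_{ic}$ is a function on $\Omega_i\times\Omega_c$. These indices $i$ together impose at most $N_\ell$ linear conditions on $\nu_c$.

If $i\le c'$, use Step 1 and (3.2) at the cut $c'$. They express $[U]^{\mathcal I'}_{ic}$ as a sum of at most $N_0$ terms. Each term depends on $z_c$ only through $v_{c'+1,c}$ summed over $c'+1,\dots,c-1$. This is a function of $z_c$ alone, and it is the same for all $i\le c'$. So these indices together impose at most $N_0$ conditions.

In total there are at most $2T\rho N_\ell$ homogeneous conditions. A nonzero $\nu_c$ therefore exists with $M_c=2T\rho N_\ell+1$. Using $\mathcal I''$ in the same way, we find a nonzero $\nu_{c+1}$ with $M_{c+1}=M_c$ such that

$$\sum_{z_{c+1}\in\Omega_{c+1}}\nu_{c+1}(z_{c+1})\,[V]^{\mathcal I''}_{c+1,j}=0 \tag{3.4}$$

for every collected $V$ and every $j>c+1$.

*Step 3: the new segment is a $\tau'$-seal.* We use induction over the first $\tau'$ operations, now with the cut at $c$. Lemma 2.3 covers operations with no operand of type $(n,m)$. Nothing is required of results of type $(n,m)$. Only the shapes $mnm$ and $nmn$ remain.

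For the first, $Zg=\sum_S(Za_S)Cb_S(g)$. By induction, $(Za_S)^\times$ and $b_S(g)^\times$ are negligible. Up to a negligible matrix, $(Zg)^\times$ is therefore a sum of terms $U^-C^\times b^+$, with entries $\beta U_{ic}b_{c+1,j}$. We have $U_{cc}=0$ because $U$ has type $(m,n)$. For $i<c<j$, summing the entry gives zero by (3.3). Thus $(Zg)^\times$ is negligible.

For the second, the corresponding entries are $\beta(a_S)_{ic}V_{c+1,j}$. We use $V_{c+1,c+1}=0$ and (3.4).

The new size is

$$N_{\ell+1}=2N_\ell+4T\rho N_\ell+2\le WN_\ell.$$

After $L$ rounds we have a $T$-seal with $2^{L+1}-1=r-1$ cells and size at most $3^tW^{L+1}$. Since $\Phi$ has type $(m,n)$, Lemma 2.2(b) applies. ∎

**Lemma 3.3.** *For each $L$ and $s$ there is an order $r=r(L,s)$ such that, if $s_{nmn}\le s$, then (2.3) holds with*

$$N=\Gamma^{\,8\cdot4^s},\qquad\Gamma=3^t\,7^L(T+2).$$

*Proof.* We use two kinds of segment.

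- A *$\tau$-shield* is a segment $\mathcal J$ with $[f]^{\mathcal J}_{ij}=0$ whenever $f$ is available at time $\tau$, $i$ lies to the left of $\mathcal J$, and $j$ lies to its right.
- A *$\tau$-barrier* is a segment with a cut at one of its odd positions, such that $f^\times$ is negligible for every $f$ of type $(n,n)$ available at time $\tau$.

A single cell of size 2 is both a $0$-shield and a $0$-barrier. By Lemma 2.3, a barrier remains valid until the next operation of shape $nmn$.

*Step 1: from $\sigma$-barriers of size at most $P$, we construct $\sigma'$-shields of size at most $\Gamma^3P^2$, where $\sigma'=\min(\sigma+1,T)$.*

Put $\tau_\ell=\lfloor\ell\sigma'/L\rfloor$. For $\ell<L$ we have $\tau_\ell\le\sigma$ and $\tau_{\ell+1}-\tau_\ell\le t$. Suppose that $\tau_\ell$-shields can be constructed. Let $\mathcal Q$ consist of such a shield, a $\sigma$-barrier with cut $b$, and another such shield. Let $o(\mathcal Q)$ be the sum of $M_l$ over the odd positions of $\mathcal Q$.

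Let $f$ be available at time $\tau_{\ell+1}$. Take $i$ to the left of $\mathcal Q$ and $j$ to its right. Regard $[f]^{\mathcal Q}_{ij}$ as an array whose rows are indexed by $i$ and the variables to the left of $\mathcal Q$, and whose columns are indexed by $j$ and the variables to its right. We claim that

$$\operatorname{rank}\,[f]^{\mathcal Q}\le3^t\,o(\mathcal Q). \tag{3.5}$$

By Lemma 2.3, $f^\times$ is, up to a negligible matrix, a sum of at most $3^t$ terms $u^-h^\times v^+$ with $h$ available at time $\tau_\ell$. The barrier makes such a term negligible if $h$ has type $(n,n)$. Otherwise consider its entry

$$\sum_{l\le b<l'}u_{il}h_{ll'}v_{l'j}.$$

After summation over $\mathcal Q$, the shields remove all summands in which $l$ or $l'$ is outside $\mathcal Q$. If the rows of $h$ have type $m$, then $l$ is odd, and we group the remaining summands by $l$ and $z_l\in\Omega_l$. Otherwise $l'$ is odd, and we group them by $l'$ and $z_{l'}$. Each group has rank at most one, and there are at most $o(\mathcal Q)$ groups. This proves (3.5).

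Now place consecutively $\mathcal Q,\{e,e+1\},\mathcal Q'$, where $\mathcal Q'$ is built like $\mathcal Q$ and $M_{e+1}=1$. Let $R$ bound (3.5) for both $\mathcal Q$ and $\mathcal Q'$. For $i,j$ on opposite sides of this segment, sum $f_{ij}$ over all its positions except $e$. This gives an array $F(\alpha,z_e,\alpha')$, where $\alpha$ and $\alpha'$ collect the outer indices and variables.

The array has rank at most $R$ for each of the splittings $\alpha\,|\,(z_e,\alpha')$ and $(\alpha,z_e)\,|\,\alpha'$. Choose at most $R$ spanning values of $\alpha$ for the first splitting, and of $\alpha'$ for the second. Every function $F(\alpha,\cdot,\alpha')$ then lies in the span of at most $R^2$ of them. With $M_e=TR^2+1$, a nonzero $\nu_e$ annihilates these functions for the results of all the first $\tau_{\ell+1}$ operations. We obtain a $\tau_{\ell+1}$-shield.

Let $o_\ell$ and $N_\ell$ bound the odd part of the size and the full size of the $\tau_\ell$-shields. Starting from $o_0=1$ and $N_0=2$, we may take

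$$o_{\ell+1}\le4o_\ell+2P+1,\qquad N_{\ell+1}\le4N_\ell+2P+TR^2+2.$$

Hence $o_\ell\le7^\ell P$, and $R=3^t7^LP$ is valid in every round. Then $TR^2+2\le\Gamma^2P^2$, so $N_L\le7^L\Gamma^2P^2\le\Gamma^3P^2$.

*Step 2: from $\tau$-shields of size at most $N'$, we construct $\tau$-barriers of size at most $\Gamma N'^2$.*

Place a cell $\{b-1,b\}$, with $M_{b-1}=1$, between two shields. Let $f$ be a result of type $(n,n)$ among the first $\tau$, and let $i<b<j$ with $i,j$ even. If $i$ or $j$ is outside the new segment, a shield annihilates $f_{ij}$. The other pairs $i,j$, with their grid values, impose at most $(N'+1)N'$ conditions on $\nu_b$. Thus $M_b=T(N'+1)N'+1$ suffices. The total size is at most $(2T+4)N'^2\le\Gamma N'^2$.

*Step 3: alternation.* Let $\sigma_q$ be the last time at which at most $q$ operations of shape $nmn$ have been performed. There are $\sigma_0$-barriers of size $P_0=2$. Steps 1 and 2 turn $\sigma_q$-barriers of size at most $P_q$ into $\sigma_{q+1}$-barriers of size at most $P_{q+1}=\Gamma^7P_q^4$. By induction, $P_q\le\Gamma^{4^{q+1}-3}$.

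Since $\sigma_s=T$, one more use of Step 1 gives a $T$-shield of size at most $\Gamma^{8\cdot4^s}$. Its number of cells depends only on $L$ and $s$. Let $r-1$ be this number, and apply Lemma 2.2(b). ∎

We can now state the main results.

**Theorem 3.1.** *Let $k\ge8$. Suppose that a block program with $T$ operations is defined on every chain equation and satisfies $\|\Phi-X\|\le2^{-2^k}$ on each of them. Then*

*(i) $s_{mmn},\,s_{mnn}\ge k-6$, and $s_{mmm},\,s_{nnn}\ge k-5-\log(T+2)$;*

*(ii) for both $s=s_{nnm}$ and $s=s_{nmm}$,*

$$T\big(s+2+\log(T+1)\big)\ge(k-7)^2/49;$$

*(iii) for both $s=s_{nmn}$ and $s=s_{mnm}$,*

$$4^s\sqrt T\ge(k-5)/88.$$

*Proof.* By Remark 2.2, it suffices to treat the first shape of each pair. Take $\delta=1/8$. Since $480^3<2^{27}$, inequality (2.3) implies

$$2^k\le27N,\qquad\text{and so}\qquad k\le5+\log N. \tag{3.6}$$

Part (i) follows from Lemma 3.1. In particular, $T\ge1$.

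For (ii), put $w=s+2+\log(T+1)$ and use Lemma 3.2 with $L=\lceil\sqrt{T/w}\,\rceil$. Then $t\le\sqrt{Tw}+1$. Also $w\le4T$, so that

$$(L+1)w\le\sqrt{Tw}+2w\le5\sqrt{Tw}.$$

Now (3.6) gives $k\le5+t\log3+(L+1)w\le7+7\sqrt{Tw}$.

For (iii), use Lemma 3.3 with $L=\lceil\sqrt T\,\rceil$. Then $t,L\le2\sqrt T$ and $\log\Gamma\le11\sqrt T$. Hence $k\le5+88\cdot4^s\sqrt T$. ∎

**Remark 3.1.** For each $k\ge8$, a single equation in $\mathcal C$ forces (i)–(iii). Let $\Omega$ be the union of all grids in $[7/8,1]$ with at most $2^k$ points. Take the direct sum of all chain equations with $r\le2^k$ and $z\in\Omega^{2r}$. A block program acts separately on the summands.

If the number $N$ in one of Lemmas 3.1–3.3 were less than $2^k/27$, all the grids in its proof, including those used in (2.4), would lie in $\Omega$. The proof would then apply with each $\Delta_l$ replaced by $\Omega$, and would give an error above $2^{-2^k}$ on some summand. So (3.6) holds for every program that reaches accuracy $2^{-2^k}$ on this one equation.

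Consequently the bounds hold, in the worst case over $\mathcal C$, even for algorithms that inspect the data in any way before choosing their block program. This covers adaptive shifts, scalings, line searches and stopping rules.

**Corollary 3.1.** *Let $k\ge8$, and consider a dual-free block program with $T$ operations.*

*(i) If it is defined and has error at most $2^{-2^k}$ on all chain equations, or on the equation of Remark 3.1, then $T=\Omega(k^2/\log k)$.*

*(ii) If it is defined and has this accuracy on all chain equations of one order $r$, where $2\le\log r\le k/(8\log k)$, then $T\ge(k\log r)/12$.*

*Proof.* Part (i) is Theorem 3.1(ii) with $s=0$.

For (ii), the hypothesis implies $k>100$, and we may assume $T<k^2$. Put $L=\lfloor\log r\rfloor-1\ge(\log r)/3$. By passing to leading principal submatrices, we see that the program has the same accuracy on chain equations of order $2^{L+1}$. In Lemma 3.2 we have $(L+1)\log W\le k/2$. Thus (3.6) gives $k/2\le5+(T/L+1)\log3$, and hence $T\ge Lk/4$. ∎

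A *block iteration* has finitely many typed registers, which are initialized by a block program. Each step applies a block program to the registers and overwrites some of them. All steps have the same sequence of shapes and overwrite the same registers. The approximation $X_j$ is computed from the registers after step $j$ by a block program of bounded length. All scalar coefficients may depend on $j$, but not on the data.

The next theorem needs no uniformity of the error constants over the equations.

**Theorem 3.2.** *Let a block iteration be defined on every chain equation. Suppose there is $p>1$ such that, for each chain equation,*

$$\|X_j-X\|\le2^{-p^j}\quad\text{for all sufficiently large }j. \tag{3.7}$$

*Then*

*(i) its step contains an operation of each of the eight shapes;*

*(ii) its step overwrites a register of each of the four types.*

*Proof.* Fix an order $r$. The set of $z\in[7/8,1]^{2r}$ for which the inequality in (3.7) holds for all $j\ge j_0$ is closed. As $j_0$ varies, these sets cover the cube. By Baire's theorem, one of them contains a cube $\Delta$ of some side $\delta>0$. We therefore have a contradiction whenever (2.3) applies to $X_j$ with a fixed $r$ and with $N=o(p^j)$.

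There is a constant $T_0$ such that $X_j$ is the output of a program with at most $T_0j$ operations for all $j\ge1$.

(i) If a shape is missing from the step, this program uses it at most $s$ times, with $s$ independent of $j$.

- For $mmn$ or $mmm$, Lemma 3.1 gives $N=O(j)$.
- For $nnm$, fix $L$ with $3^{T_0/L}<p$. Lemma 3.2 gives $N=O(3^{T_0j/L}j^{L+1})=o(p^j)$.
- For $nmn$, fix $L$ with $3^{8\cdot4^sT_0/L}<p$. Lemma 3.3 gives $N=o(p^j)$.

In each case $r$ is independent of $j$. Remark 2.2 covers the other four shapes.

(ii) Suppose no register of type $(n,m)$ is overwritten. Every matrix of this type formed in a step is then a linear combination of boundedly many terms $agb$. Here $g$ is a register that never changes, and $a,b$ are products of boundedly many available square matrices or their inverses.

Such a term affects the other types only through products $Z(agb)$ and $(agb)Z$, with $Z$ of type $(m,n)$. Evaluate these as $((Za)g)b$ and $a(g(bZ))$. We obtain a block iteration with the same approximations and no operation of shape $nnm$ in its step, contrary to (i). The same rewriting, with $m$ and $n$ exchanged, treats the type $(m,n)$.

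Finally, suppose no register of type $(m,m)$ is overwritten, and take $r=1$. Products of shape $mnm$ then vanish. So the matrices of type $(m,m)$ in any step, and in the output program, arise from fixed registers by boundedly many operations. Their degrees are bounded independently of $j$, and Lemma 3.1 gives $N=O(j)$. This is again a contradiction. Remark 2.2 covers the type $(n,n)$. ∎

**Remark 3.2.** With the standard dense algorithms, an operation of shape $abc$ costs at least $2abc$ flops to leading order. Under the hypotheses of Theorem 3.2, a step therefore costs at least $2(m+n)^3$ flops, and the registers it updates have at least $(m+n)^2$ entries. The theorem forces an $n\times m$ iterate, but it does not say that this iterate converges to $Y$.

## 4 Examples

The three algorithms below are known. We verify the estimates needed to compare them with the lower bounds.

**Example 4.1 (SDA).** Take an equation in $\mathcal C$ and the Cayley parameter $\gamma=2$. The matrices $D-CX$ and $A-BY$ have the form $I-Q'$ with $Q'\ge0$ and $\|Q'\|\le5/16$. Their Cayley transforms $I-4(3I-Q')^{-1}$ are at most $-I/3$ and have norm less than $1/2$. Similarly $E_0,F_0\le-I/3$, while $G_0,H_0\ge0$ have norm less than 1. The convergence theorem of [1] (Theorem 3.1 and Corollary 3.1 in the preprint) therefore applies and gives

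$$\|X-H_k\|\le(1+\|XY\|)\,\|X\|\,4^{-2^k}\le2^{-2^k}.$$

So $10k+O(1)$ operations suffice on $\mathcal C$. A step of (1.2) uses the shapes $mmm$ and $nnn$ twice and each other shape once. Thus SDA attains the bounds on $s_{mmn}$ and $s_{mnn}$ up to an additive constant. Among programs with $O(k)$ operations, it attains those on $s_{nnm}$ and $s_{nmm}$ up to a constant factor. It also updates the least possible number of matrices.

**Example 4.2 (the sign iteration [12]).** Let $\mathcal K$ be any nonsingular M-matrix, and put $J=\operatorname{diag}(I_n,-I_m)$. Define

$$Z_0=J\mathcal K,\qquad Z_{j+1}=\tfrac12(Z_j+Z_j^{-1}),\qquad X_j=(Z_j)_{21}\big(I+(Z_j)_{11}\big)^{-1}.$$

For a block matrix $Z$, compute $P=Z_{11}^{-1}$, $U=PZ_{12}$, $V=Z_{21}P$ and $S=(Z_{22}-Z_{21}U)^{-1}$. Then

$$Z^{-1}=\begin{pmatrix}P+(US)V&-US\\-SV&S\end{pmatrix}.$$

This takes exactly one operation of each shape.

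After a positive diagonal similarity, $\mathcal K+\mathcal K^T$ is positive definite [22, Chapter 6]. The matrices $K_j=JZ_j$ satisfy $K_{j+1}=\frac12(K_j+JK_j^{-1}J)$, so they all have positive definite symmetric part. Hence all the inverses above exist, and $\|(I+(Z_j)_{11})^{-1}\|_2\le1$ in these coordinates.

The matrix $\Lambda_0=A-XC$ has its spectrum in the open right half-plane [3]. Therefore $\Lambda_{j+1}=\frac12(\Lambda_j+\Lambda_j^{-1})$ tends to $I$ quadratically. From (1.1) and induction, $[-X\ \ I]Z_j=-\Lambda_j[-X\ \ I]$. The first block of this identity gives

$$X_j-X=(\Lambda_j-I)X\big(I+(Z_j)_{11}\big)^{-1}.$$

Thus (3.7) holds for every $1<p<2$, and both parts of Theorem 3.2 are sharp.

Table 1: Cost of one step under the hypotheses of Theorem 3.2

| | Matrices updated | Operations | Leading flops for $m=n$ |
|---|---|---|---|
| Lower bound | 4 | 8 | $16n^3$ |
| Sign iteration | 4 | 8 | $16n^3$ |
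| SDA as in (1.2) | 4 | 10 | $\frac{64}{3}n^3$ |

**Example 4.3 (Newton's method with Smith's iteration [13, 14]).** Take an equation in $\mathcal C$, and let $\|V-X\|\le1/4$. Then $A_V=A-VC$ and $D_V=D-CV$ are within $3/8$ of the identity. So the operator $\mathcal S_V(U)=A_VU+UD_V$ has an inverse of norm at most $4/5$. The Newton map $\mathcal N(V)=\mathcal S_V^{-1}(B-VCV)$ satisfies

$$\mathcal N(V)-X=-\mathcal S_V^{-1}\big((V-X)C(V-X)\big). \tag{4.1}$$

Hence $\|\mathcal N(V)-X\|\le\|V-X\|^2/5$. Differentiating (4.1) shows that $\mathcal N$ has Lipschitz constant less than $1/2$ on this ball.

Put

$$P=(A_V+I)^{-1}(A_V-I),\qquad Q=(D_V-I)(D_V+I)^{-1},$$

$$U_0=2(A_V+I)^{-1}(B-VCV)(D_V+I)^{-1},\qquad U_{i+1}=U_i+P^{2^i}U_iQ^{2^i}.$$

Then $\|P\|,\|Q\|<1/4$ and $\mathcal N(V)-U_k=P^{2^k}\mathcal N(V)Q^{2^k}$. So $U_k$ approximates $\mathcal N(V)$ within $\eta=16^{-2^k}$. It costs at most $4k+7$ operations, and none has a result of type $(n,m)$.

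Start from $V=0$. The approximate Newton iterates stay in the ball and remain within $2\eta$ of the exact ones. After $k$ Newton steps the error is at most $4^{-2^k}+2\eta\le2^{-2^k}$. Thus a dual-free program with $k(4k+7)$ operations suffices on all of $\mathcal C$.

For a chain equation of order $r$, (4.1) shows that the error of the $j$th exact iterate, as an $r\times r$ matrix, is supported on the superdiagonals of index at least $2^j-1$. It vanishes once $2^j>r$. Hence

$$(4k+7)\lceil\log(r+1)\rceil$$

operations suffice, and Corollary 3.1(ii) is sharp up to a constant factor.

**Remark 4.1.** Two gaps remain. On the whole class $\mathcal C$, the optimal dual-free cost lies between $\Omega(k^2/\log k)$ and $O(k^2)$. Also, Theorem 3.2 counts operations per step, so it does not exclude a higher-order step with fewer than eight operations per doubling of the accuracy.
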